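\documentclass[12pt,a4paper]{amsproc}

\usepackage[margin=20mm]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}

\DeclareMathOperator{\Var}{Var}
\def\R{\mathbb{R}}
\def\Z{\mathbb{Z}}
\def\PP{\mathscr{P}}
\def\HH{\mathscr{H}}
\def\WW{\mathscr{W}}
\def\hedf{\hat{\mathbb{F}}}
\def\eps{\epsilon}
\def\dw{\,\frac{d\omega}{\omega}}
\allowdisplaybreaks

\begin{document}

\title[An unknown region of smoothness]{Minimax estimation of the error distribution function in heteroskedastic regression with an unknown region of smoothness}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We estimate the error distribution function of a heteroskedastic nonparametric regression with $m$ covariates and responses missing at random. The errors have bounded fourth moment and Fisher information. The regression and scale functions are assumed H\"older smooth, of order above $3m/2$, only on an unknown union of cubes of fixed size. If this region fills a fixed proportion of the covariate space greater than one half, the root-$n$ rate is attainable. If it may fill less than half, and the scale function varies by a factor of at most $1+\eta$ for a known $\eta\le1$, then the minimax rate is
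$\eta+\min\{n^{-11/28},\,n^{-1/8}(\eta+n^{-1/2})^{5/8}\}$,
up to a logarithmic factor. In this case uniformly consistent estimation is possible under homoskedasticity, but not under any fixed amount of heteroskedasticity, however smooth.
\end{abstract}

\maketitle

\noindent{\em keywords:} complete case estimator, empirical characteristic function, error distribution function, heteroskedasticity, minimax lower bound

\section{Introduction}\label{Intro}

Regression functions met in practice are often regular in some places and erratic in others. A photograph, for example, may show a patch of sky next to foliage. If the errors have the same shape everywhere, this shape can be read off from the regular places alone. However, we are rarely told which places these are, and an erratic regression function looks much like additional noise. This article determines how much precision is lost as a result.

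We observe $n$ independent copies of $(X,\delta Y,\delta)$, where $\delta$ indicates whether the response $Y$ was recorded and
\begin{equation}\label{model}
Y=r(X)+\sigma(X)e .
\end{equation}
The error $e$ is independent of the covariate vector $X\in[0,1]^m$, and we want to estimate its distribution function $F$. Responses are missing at random, so that $P(\delta=1|X,Y)=P(\delta=1|X)$. Hence $e$ is independent of $(X,\delta)$. Fix a number $L\ge2$.

\begin{assumption}\label{AG}
The covariate vector has a density with values in $[1/L,L]$ on $[0,1]^m$, and $P(\delta=1|X)\ge1/L$.
\end{assumption}

\begin{assumption}\label{AF}
We have $Ee=0$, $Ee^2=1$ and $Ee^4\le L$. The error density $f$ is absolutely continuous and $\int(1+z^2)\{f'(z)/f(z)\}^2\,F(dz)\le L$.
\end{assumption}

Residual-based estimators of $F$ are studied by Akritas and Van Keilegom (2001), M\"uller, Schick and Wefelmeyer (2009) and Neumeyer and Van Keilegom (2010). For missing responses, Chown and M\"uller (2013) treat constant $\sigma$ and Chown (2016) treats model \eqref{model}. Chown shows that the empirical distribution function of the complete case residuals is root-$n$ consistent and efficient. He needs somewhat more than four moments, and he needs $r$ and $\sigma$ to be H\"older of order $s>3m/2$ on all of $[0,1]^m$. He also replaces the condition $\sup_t|t^2f'(t)|<\infty$ of Neumeyer and Van Keilegom (2010) by finite Fisher information.

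Both articles on missing responses rest on the transfer principle of Koul, M\"uller and Schick (2012): a subsample selected through $(X,\delta)$ has the same error distribution as the full sample. For the same reason, smoothness on one small known cube already gives the root-$n$ rate, since all other responses can be declared missing. We ask how far the smoothness assumption can be localized when the region is not known.

Fix $s>3m/2$ and $0<\rho<1/2$. Let $\HH$ be the set of functions on $[0,1]^m$ whose partial derivatives of orders $0,\dots,\lceil s\rceil-1$ are bounded by $L$, those of the highest order being H\"older with exponent $s+1-\lceil s\rceil$ and constant $L$.

\begin{assumption}\label{AS}
The functions $r$ and $\sigma$ are measurable, $\int r^4(x)\,dx\le L$, $1/L\le\sigma\le L$ and $\sup\sigma\le(1+\eta)\inf\sigma$. There is a finite union $S\subset[0,1]^m$ of axis-parallel cubes of side $\rho$, with volume at least $p$, on which $r$ and $\sigma$ agree with members of $\HH$.
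\end{assumption}

We write $\PP(p,\eta)$ for the set of distributions satisfying Assumptions \ref{AG}--\ref{AS}. The number $\eta$ measures the heteroskedasticity and may depend on $n$. The letters $c$ and $C$ denote positive constants depending only on $m,s,\rho,L$ and $p$, and $\|\cdot\|$ is the supremum norm. The rate we obtain is expressed through
\begin{equation*}
\psi(\eps,\eta)=\eta+\eps^{1/4}\min\{\eta+\eps,\,\eps^{6/7}\}^{5/8}.
\end{equation*}

We will repeatedly use the following consequences of Assumption \ref{AF}, in which $\phi$ is the characteristic function of $e$:
\begin{equation}\label{fbounds}
\sup_z(1+z^2)f(z)\le C,\qquad
\int(1+z^2)^2f'(z)^2\,dz\le C,\qquad
\int\omega^2|\phi^{(k)}(\omega)|^2\,d\omega\le C,\quad k=0,1,2.
\end{equation}
The first holds because $(1+z^2)f(z)$ is integrable and, by the Cauchy--Schwarz inequality, has total variation at most $2+(2L)^{1/2}$. The second follows from the first, and the third from Plancherel's identity applied to $(z^kf)'$.

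To define the estimator, partition $[0,1]^m$ into a fixed number of congruent cubes of side at most $\rho/2$ and volume $V$, called {\em cells}. A cell contained in $S$ is called {\em good}, and there is at least one. In each cell $Q$ we split the first $3N$ complete cases into three batches of size $N=\lfloor nV/(6L^2)\rfloor$. These cases exist except with exponentially small probability. By embedding the sample in an infinite sequence, we may therefore treat them as independent draws from the law of $(X,Y)$ given $\delta=1$ and $X\in Q$. We write $E_Q$ and $\Var_Q$ for moments of a new draw from this law, given the first two batches.

From the first batch we compute the least squares fit by piecewise polynomials of degree $\lceil s\rceil-1$ on cubes with side of order $(\log n/n)^{1/(2s+m)}$. Truncating it at $\pm L$ gives $\tilde r$. Theorem 11.3 of Gy\"orfi, Kohler, Krzy\.zak and Walk (2002) applies to a truncated least squares fit from a $k$-dimensional linear space when the regression function and conditional variance are bounded. It bounds the mean integrated squared error by a constant times $k(1+\log N)/N$, plus eight times the squared approximation error. Since $s>3m/2$, this gives
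\begin{equation}\label{pilot}
E\big[E_Q\{\tilde r(X)-r(X)\}^2\big]\le Cn^{-3/4}\qquad\text{for good }Q.
\end{equation}

Let $\hat c_Q$ and $\hat\tau_Q^2$ be the sample mean and variance of $Y-\tilde r(X)$ in the second batch. With mean squared error at most $C/n$, they estimate
\begin{equation}\label{tau}
c_Q=E_Q[r(X)-\tilde r(X)]\quad\text{and}\quad
\tau_Q^2=\Var_Q[r(X)-\tilde r(X)]+E_Q\sigma^2(X).
\end{equation}
The standardized residuals of the third batch have the form
\begin{equation}\label{AB}
\frac{Y-\tilde r(X)-\hat c_Q}{\hat\tau_Q}=A+Be,\qquad
A=\frac{r(X)-\tilde r(X)-\hat c_Q}{\hat\tau_Q},\quad B=\frac{\sigma(X)}{\hat\tau_Q}.
\end{equation}
Let $\hedf_Q$ and $\hat\phi_Q$ be their empirical distribution function and empirical characteristic function. Let $F_Q$ and $\phi_Q$ be the population versions under $E_Q$.

It remains to choose a cell. Adding noise can only lower the modulus of a characteristic function, and standardizing afterwards moves its features to higher frequencies. We look for a cell from which its competitors could have arisen in this way. Put
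\begin{equation*}
\eps_n=(\log n/n)^{1/2},\qquad\bar\eta=\eta+\eps_n,\qquad
\hat\nu_Q(W)=\int_W|\hat\phi_Q(\omega)|^2\dw .
\end{equation*}
Let $\Omega$ range over those of the numbers $1,2,4,\dots$ that do not exceed $\eps_n^{-7/12}$. Let $\WW_\Omega$ consist of the sets
\begin{equation*}
W=[x,y]\cap\bigcup_{k\in\Z}[k\ell+\alpha,\,k\ell+\beta],\qquad
\Omega/2\le x\le y\le3\Omega,\quad n^{-2}\le\ell\le7\Omega,\quad\alpha\le\beta,
\end{equation*}
which include the intervals $[x,y]$. Define the tolerance
\begin{equation*}
t_\Omega(u)=\eps_n(u/\Omega)^{1/2}+\eps_n^2+\bar\eta^2/\Omega .
\end{equation*}
We call $Q$ a {\em candidate} if $\hat\tau_Q^2\le\min_{Q'}\hat\tau_{Q'}^2+C_1\bar\eta$. A candidate $Q$ is {\em admissible} if, for every candidate $Q'$, there is a $\gamma\in[1-C_2\eps_n,\,1+C_2\bar\eta]$ such that
\begin{equation}\label{adm}
\hat\nu_{Q'}(\gamma W)\le\hat\nu_Q(W)+C_2\,t_\Omega\big(\hat\nu_Q(W)\big)
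\qquad\text{for all }\Omega\text{ and all }W\in\WW_\Omega .
\end{equation}
Our estimator $\hedf$ is $\hedf_Q$ for the first admissible cell. If the construction fails at any stage, we use the standard normal distribution function. The following result is proved in Section \ref{Appendix}.

\begin{theorem}[{\sc upper bound}]\label{ThmUpper}
Let $p>0$. The constants $C_1$ and $C_2$ can be chosen so that, as $n\to\infty$,
\begin{equation*}
\sup_{0\le\eta\le1}\ \sup_{P\in\PP(p,\eta)}P\big(\|\hedf-F\|>C\psi(\eps_n,\eta)\big)\to0 .
\end{equation*}
\end{theorem}

Our main result is that this rate is essentially the best possible.

\begin{theorem}[{\sc minimax rate}]\label{ThmMain}
Let $0<p<1/2$ and $L\ge L_0$, where $L_0$ is an absolute constant. For all large $n$, all $\eta\in[0,1]$ and every estimator $T$,
\begin{equation*}
\sup_{P\in\PP(p,\eta)}P\big(|T-F(0)|\ge c\,\psi(n^{-1/2},\eta)\big)\ge\tfrac13 .
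\end{equation*}
This remains true if the law of $(X,\delta)$ is known and $\sigma$ is required to be an infinitely differentiable member of $\HH$. Hence $\hedf$ attains the minimax rate up to a factor $(\log n)^{7/16}$, and up to a constant when $\eta\ge(\log n/n)^{11/28}$.
\end{theorem}

\begin{proof}
Propositions \ref{PropEta} and \ref{PropWave} in Section \ref{Optimality} give the two terms of $\psi$. For the last sentence, note that $\psi(\eps_n,\eta)\le(\log n)^{7/16}\psi(n^{-1/2},\eta)$ and $\psi(\eps_n,\eta)\le\eta+\eps_n^{11/14}$, and apply Theorem \ref{ThmUpper}.
\end{proof}

The rate has four regimes, and in the third it does not depend on $\eta$:
\begin{equation*}
\psi(n^{-1/2},\eta)\asymp
\begin{cases}
n^{-7/16}, & 0\le\eta\le n^{-1/2},\\
\eta^{5/8}n^{-1/8}, & n^{-1/2}\le\eta\le n^{-3/7},\\
n^{-11/28}, & n^{-3/7}\le\eta\le n^{-11/28},\\
\eta, & n^{-11/28}\le\eta\le1 .
\end{cases}
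\end{equation*}
Section \ref{Extensions} shows that the rate is $n^{-1/2}$ when $p>1/2$. It also shows that, for $p<1/2$, the rate is $\eta+n^{-1/2}$ under a uniform version of the condition of Neumeyer and Van Keilegom (2010). Thus two features of Chown's model that cost nothing under global smoothness become costly here. Allowing heteroskedasticity destroys uniform consistency, and assuming only Fisher information produces the first three regimes.

\begin{remark}
These are statements about uniform performance, and they do not exclude consistency at a fixed distribution. The estimator $\hedf$ uses the bound $\eta$. We do not settle the logarithmic factor or the boundary case $p=1/2$.
\end{remark}

We know of no earlier minimax theory for this problem, but several ingredients have precedents. Estimating noise from the quietest blocks is common in image processing; see Colom and Buades (2013). Hiding noise in a random regression function is the standard device for lower bounds in variance estimation under global smoothness; see Wang, Brown, Cai and Levine (2008), Shen, Gao, Witten and Han (2020) and Aronow and Lopatto (2026). Jin and Cai (2007) and Kotekal and Gao (2024) use empirical characteristic functions when an unknown subset of the observations is shifted. In their problem the shape of the noise is known, whereas here it is the target. The median argument in Section \ref{Extensions} is familiar from robust statistics. The level set argument in Section \ref{Appendix} is in the spirit of Hal\'asz (1977), and its balance of transport against damping resembles the resolvent estimates of Wei (2021).

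\section{Optimality}\label{Optimality}

Both lower bounds come from pairs of error distributions in which each member is, exactly or nearly, a shrunken and blurred copy of the other. Throughout this section $0<p<1/2$, $0\le\eta\le1$, $L\ge L_0$, and the law of $(X,\delta)$ is any fixed law satisfying Assumption \ref{AG}. We call a number $\Delta$ {\em unattainable} if every estimator $T$ satisfies $P(|T-F(0)|\ge\Delta)\ge1/3$ for some $P\in\PP(p,\eta)$ having this law of $(X,\delta)$ and an infinitely differentiable $\sigma\in\HH$. The squared Hellinger distance between densities $g_1$ and $g_2$ is $\int(g_1^{1/2}-g_2^{1/2})^2$.

\begin{lemma}\label{LemSwap}
There is a constant $c_0>0$ with the following property. For $i=1,2$, let $e_i$ have a distribution function $F_i$ that satisfies Assumption \ref{AF} with $L/20$ in place of $L$. Let $\xi_i$ be independent of $e_i$ with $E\xi_i^4\le L/20$, and let $0\le1-\lambda\le c_0\eta$. Suppose that, for both $i$, the laws of $\lambda e_i+\xi_i$ and $e_{3-i}$ have squared Hellinger distance at most $1/(100n)$. Then $|F_1(0)-F_2(0)|/2$ is unattainable.
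\end{lemma}

\begin{proof}
Put $p'=\max\{p,\rho\}<1/2$, $S_1=\{x:x_1\le p'\}$ and $S_2=\{x:x_1\ge1-p'\}$. Fix an infinitely differentiable function $\theta$ with values in $[0,1]$ that equals zero on $S_1$ and one on $S_2$. Set
\begin{equation*}
\sigma_1=1-(1-\lambda)\theta,\qquad\sigma_2=1-(1-\lambda)(1-\theta).
\end{equation*}
For small $c_0$, both functions belong to $\HH$ and satisfy Assumption \ref{AS}.

Under hypothesis $i$ the error distribution is $F_i$, the scale function is $\sigma_i$, and the regression function $r_i$ is random. To draw it, partition $[0,1]^m$ into very small cubes and attach independent copies $(\xi_i',e_{3-i}')$ of $(\xi_i,e_{3-i})$ to them. Using the copy attached to the cube containing $x$, put
\begin{equation*}
r_i(x)=0\ \text{ on }S_i,\qquad
r_i(x)=\xi_i'\ \text{ on }S_{3-i},\qquad
r_i(x)=\sigma_{3-i}(x)e_{3-i}'\ \text{ elsewhere}.
\end{equation*}
Since $E\int r_i^4\le L/20$, Assumption \ref{AS} holds with $S=S_i$ with probability at least $19/20$.

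Take the cubes so small that the $n$ covariates fall in different cubes with probability at least $19/20$. The law of the sample, averaged over $r_i$, is then within $1/20$ in total variation of a product law $P_i^n$. Under $P_i$, the response at $X=x$ is distributed as $e_i$ on $S_i$, as $\lambda e_i+\xi_i$ on $S_{3-i}$, and as the independent sum $\sigma_1(x)e_1+\sigma_2(x)e_2$ elsewhere. Hence $P_1$ and $P_2$ have squared Hellinger distance at most $1/(100n)$, and $P_1^n$ and $P_2^n$ have total variation distance at most $1/10$.

The two averaged probabilities of the event $|T-F(0)|\ge|F_1(0)-F_2(0)|/2$ therefore sum to at least $4/5$, so one of them is at least $2/5$. Discarding the draws that violate Assumption \ref{AS} leaves at least $7/20>1/3$.
\end{proof}

Our first pair consists of the stationary law of an autoregression with negative coefficient and its mirror image. Such laws are the simplest solutions of the stochastic difference equations studied by Vervaat (1979).

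\begin{proposition}\label{PropEta}
For every $n$, the number $c\eta$ is unattainable. The two error densities used do not depend on $n$ except through $\eta$, and they satisfy $\sup_z(1+z^2)|f'(z)|\le L$.
\end{proposition}

\begin{proof}
Let $\eta>0$, $\alpha=c_1\eta$ with $c_1$ small, and $\lambda=(1-2\alpha)^{1/2}$. Let $\xi$ be the sum of a $N(0,\alpha)$ variable and an independent centered Poisson variable with parameter $\alpha$. With independent copies $\xi^{(j)}$ of $\xi$, put
\begin{equation*}
e_1=\sum_{j\ge0}(-\lambda)^j\xi^{(j)},\qquad e_2=-e_1 .
\end{equation*}
Then $\lambda e_2+\xi$ has exactly the law of $e_1$, and $\lambda e_1-\xi$ has exactly the law of $e_2$.

The variable $e_1$ has mean zero, variance one and fourth cumulant $\alpha/(1-\lambda^4)\le1/2$. It is the sum of a $N(0,1/2)$ variable $Z$ and an independent centered variable $Z'$ of variance $1/2$. Hence $f'(z)/f(z)=-2E[Z|e_1=z]$, and the information integral in Assumption \ref{AF} is at most $4E[(1+e_1^2)Z^2]=6$. Differentiating the convolution also bounds $(1+z^2)|f'(z)|$ by an absolute multiple of $E[1+Z'^2]$. So Lemma \ref{LemSwap} applies, and it remains to separate $F_1(0)$ from $F_2(0)$.

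The characteristic function of $e_1$ is $\phi=|\phi|\exp(-i\alpha\vartheta)$, where
\begin{equation*}
\vartheta(\omega)=\sum_{j\ge0}(-1)^j\{\lambda^j\omega-\sin(\lambda^j\omega)\}
=\sum_{k\ge1}\frac{(-1)^{k+1}\omega^{2k+1}}{(2k+1)!\,(1+\lambda^{2k+1})}.
\end{equation*}
The first series alternates with decreasing terms, so $0\le\vartheta(\omega)\le2\omega$ for $\omega\ge0$. The second gives $\vartheta(\omega)\ge\omega^3/14$ on $[0,1]$. Moreover, $1-\omega^2/2\le|\phi(\omega)|\le\exp(-\omega^2/4)$. Fourier inversion gives
\begin{equation*}
F_1(0)-F_2(0)=\frac2\pi\int_0^\infty|\phi(\omega)|\sin\{\alpha\vartheta(\omega)\}\dw .
\end{equation*}
The integrand is nonnegative on $[0,1/\alpha]$, and $[0,1]$ contributes at least an absolute multiple of $\alpha$. The range $\omega>1/\alpha$ contributes $O(\exp\{-1/(4\alpha^2)\})$. For small $c_1$ the difference is therefore at least $c\eta$.
\end{proof}

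Our second pair adds a short wave, with either sign, to the standard normal density $\varphi$. A random shift by half a wavelength reverses the wave and hardly damps it. The shift also adds variance, which shrinking by $\lambda$ removes. But shrinking changes the wavelength, and this is what produces the plateau at $n^{-11/28}$.

\begin{proposition}\label{PropWave}
Let $\eps=n^{-1/2}$. For all large $n$ and all $\eta\in[0,1]$, the number $c\,\eps^{1/4}\min\{\eta+\eps,\eps^{6/7}\}^{5/8}$ is unattainable.
\end{proposition}

\begin{proof}
For a small constant $c_1$, put
\begin{equation*}
v=b^2=c_1\min\{\eta+\eps,\eps^{6/7}\},\quad
\lambda^2=1-\min\{v,c_1\eta\},\quad
\ell=(b^3/\eps)^{1/2},\quad a=c_1b\ell^{-1/2}.
\end{equation*}
Then $0\le\lambda^2+v-1\le c_1\eps$. Also $a$, $\ell$ and $b/\ell$ tend to zero uniformly in $\eta$. In this proof the constants $C$ do not depend on $c_1$.

Fix an infinitely differentiable $\chi$ supported in $[-1,1]$ and equal to one near zero. Define
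\begin{equation*}
\zeta(z)=a\Big(\frac b\pi\Big)^4\frac{d^4}{dz^4}\big\{\chi(z/\ell)\sin(\pi z/b)\big\}
=a\operatorname{Im}\big\{\tilde\chi(z/\ell)\exp(i\pi z/b)\big\}.
\end{equation*}
Here $\tilde\chi=\{1-ib(\pi\ell)^{-1}\partial\}^4\chi$ and its first two derivatives are bounded by $C$. Let $f_1=\varphi+\zeta$ and $f_2=\varphi-\zeta$. The moments of $\zeta$ of orders zero to three vanish, $f_i\ge\varphi/2$ for large $n$, and $\|\zeta'\|_2^2\le Ca^2\ell/b^2\le C$. So $f_1$ and $f_2$ satisfy Assumption \ref{AF} with an absolute constant. Further,
\begin{equation}\label{sep}
|F_1(0)-F_2(0)|=2ab/\pi=(2c_1/\pi)\,\eps^{1/4}v^{5/8}.
\end{equation}

Let $\xi_i=\pm b$ with equal probabilities. The density of $\lambda e_i+\xi_i$ is $Kf_i$, where
\begin{equation*}
Kg(z)=\frac1{2\lambda}\Big\{g\Big(\frac{z-b}\lambda\Big)+g\Big(\frac{z+b}\lambda\Big)\Big\},
\end{equation*}
and we have $Kf_i-f_{3-i}=(K\varphi-\varphi)\pm(K\zeta+\zeta)$.

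The coefficients $h_k$ of $K\varphi/\varphi$ in the Hermite polynomials have generating function
\begin{equation*}
\sum_kh_kt^k=\cosh(bt)\exp\{-(1-\lambda^2)t^2/2\}.
\end{equation*}
So the odd coefficients vanish, $h_2=(\lambda^2+v-1)/2$ and $|h_{2k}|\le v^k/k!$. It follows that
\begin{equation*}
\int\frac{(K\varphi-\varphi)^2}\varphi=\sum_{k\ge1}k!\,h_k^2
\le c_1^2\eps^2+\sum_{k\ge2}(4v^2)^k\le Cc_1^2\eps^2 .
\end{equation*}

Replacing $\lambda$ by one changes $K\zeta$ in $L_2$ by at most $Cv\|(z\zeta)'\|_2\le Cab\ell^{3/2}$. A shift by $\pm b$ reverses the sign of $\exp(i\pi z/b)$. So, for $\lambda=1$, the function $K\zeta+\zeta$ involves only a second difference of $\tilde\chi$, and its $L_2$ norm is at most $Ca(b/\ell)^2\ell^{1/2}$. Together these bounds give
\begin{equation*}
\|K\zeta+\zeta\|_2\le Cc_1(b^2\ell+b^3\ell^{-2})=Cc_1(b^{7/2}\eps^{-1/2}+\eps)\le Cc_1\eps,
\end{equation*}
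where the last step uses $b\le\eps^{3/7}$. Since $K\zeta+\zeta$ is supported in $[-2,2]$, we obtain $\int(Kf_i-f_{3-i})^2/f_{3-i}\le Cc_1^2/n$. This quantity dominates the squared Hellinger distance. For small $c_1$, the result follows from Lemma \ref{LemSwap} and \eqref{sep}.
\end{proof}

\section{Extensions}\label{Extensions}

We now show that the slow rates depend both on $p<1/2$ and, for small $\eta$, on the form of Assumption \ref{AF}. All $O_p$ statements in this section are uniform over the model considered.

\begin{theorem}[{\sc faster rates}]\label{ThmExt}
\leavevmode
\begin{enumerate}
\item[(a)] If $p>1/2$, there is an estimator $\tilde F$ with $\|\tilde F-F\|=O_p(n^{-1/2})$ on $\bigcup_{\eta\ge0}\PP(p,\eta)$.
\item[(b)] Let $0<p<1/2$ and $0\le\eta\le1$, and restrict $\PP(p,\eta)$ by requiring $\sup_z(1+z^2)|f'(z)|\le L$. If $Q$ minimizes $\hat\tau_Q$, then $\|\hedf_Q-F\|=O_p(\eta+n^{-1/2})$.
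\end{enumerate}
For $L\ge L_0$, neither rate can be improved.
\end{theorem}

\begin{proof}
In every cell, $\|\hedf_Q-F_Q\|=O_p(n^{-1/2})$ by the Dvoretzky--Kiefer--Wolfowitz inequality. So it suffices to study $F_Q(t)=E_QF\{(t-A)/B\}$.

(a) Use cells of side $l<\rho/2$. Shrink each cube of $S$ about its center to side $\rho-2l$. Every cell that meets a shrunken cube is good. On a line, widening intervals from length $\rho-2l$ to $\rho$ enlarges each component of their union by a factor of at most $\rho/(\rho-2l)$. Applying this along each coordinate in turn shows that the good cells have total volume at least $(1-2l/\rho)^mp$. We choose $l$ so that this exceeds $1/2$, and we let $\tilde F$ be the pointwise median of the $\hedf_Q$, modified as follows. Only good cells then need to be considered.

From the first batch we also fit $r^2+\sigma^2=E[Y^2|X]$ by truncated least squares, obtaining $\tilde r_2$. Let $\tilde\sigma^2$ be the projection of $\tilde r_2-\tilde r^2$ onto $[L^{-2},L^2]$. Then \eqref{pilot} also holds for $\tilde\sigma-\sigma$. In the second and third batches we use $\{Y-\tilde r(X)\}/\tilde\sigma(X)$ in place of $Y-\tilde r(X)$. In a good cell the standardized residual is again of the form $A+Be$. With probability tending to one, $(A,B)$ lies in a fixed compact subset of $\R\times(0,\infty)$, and
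\begin{gather*}
E_Q[A^2+(B-1)^2]=O_p(n^{-3/4}),\\
E_QA=O_p(n^{-1/2}),\qquad E_Q[A^2+B^2]=1+O_p(n^{-1/2}).
\end{gather*}
Hence $E_Q[B-1]=O_p(n^{-1/2})$.

The gradient of $(a,b)\mapsto F\{(t-a)/b\}$ is $-b^{-1}(f(z),zf(z))$ with $z=(t-a)/b$. For $g(z)=f(z)$ or $g(z)=zf(z)$, the Cauchy--Schwarz inequality and \eqref{fbounds} give
\begin{equation*}
|g(z)-g(z')|^2\le C\bigg|\int_z^{z'}\frac{dy}{1+|y|}\bigg| .
\end{equation*}
So the gradient is bounded and H\"older with exponent $1/2$ on compact sets, uniformly in $t$. Taylor expansion at $(0,1)$ yields $\|F_Q-F\|=O_p(n^{-1/2}+n^{-9/16})$.

(b) Comparing $Q$ with a good cell in \eqref{tau} gives $\Var_QA=O_p(\eta+n^{-1/2})$ and $\sup|B-1|=O_p(\eta+n^{-1/2})$. Also $E_QA=O_p(n^{-1/2})$. Since $f(z)$ and $zf(z)$ are bounded, $F_Q(t)$ differs from $E_QF(t-A+E_QA)$ by $O_p(\eta+n^{-1/2})$. By Taylor's theorem, the latter differs from $F(t)$ by at most $L\Var_Q(A)/2$.

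For optimality, take $r=0$, $\sigma=1$ and the two densities $\varphi\pm cn^{-1/2}g'''$, where $g$ is smooth and compactly supported with $g''(0)\ne0$. For small $c$ their squared Hellinger distance is at most $1/(100n)$, which gives the lower bound $n^{-1/2}$. Proposition \ref{PropEta} gives the term $\eta$ in (b).
\end{proof}

\section{Appendix}\label{Appendix}

\begin{proof}[Proof of Theorem \ref{ThmUpper}]
We write $\eps$ for $\eps_n$ and $\eta$ for $\bar\eta$, so that $\eta\ge\eps$. With $v_*=\min\{\eta,\eps^{6/7}\}\ge\eps$, it suffices to show that
\begin{equation}\label{goal}
\|\hedf-F\|\le C(\eta+\eps^{1/4}v_*^{5/8})
\end{equation}
with probability tending to one. We may assume that $n$ is large and that $\eta\le\eta_0$, for a small constant $\eta_0$ chosen after $C_1$ and $C_2$. For $\eta>\eta_0$ the bound is trivial.

For $u,u'\ge0$, write $u\preceq u'$ if $u\le u'+Ct_\Omega(u')$. Since $t_\Omega\ge\eps^2$ and $t_\Omega(u+h)\le t_\Omega(u)+\eps h^{1/2}$, the relation $u\preceq u'$ implies $t_\Omega(u)\le Ct_\Omega(u')$. So it is transitive, at the cost of a larger constant. The same two facts show that $u\le u'+Ct_\Omega(u)$ implies $u\preceq u'$.

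\medskip
{\em Step 1: the first two batches.}
Fix a good cell $Q_0$. By Markov's inequality and \eqref{pilot}, with probability tending to one,
\begin{equation*}
\max_Q\big\{|\hat c_Q-c_Q|+|\hat\tau_Q^2-\tau_Q^2|\big\}\le\eps
\quad\text{and}\quad
E_{Q_0}\{\tilde r(X)-r(X)\}^2\le\eps^{3/2}.
\end{equation*}
We condition on the first two batches and assume these bounds. With $A$ and $B$ from \eqref{AB}, put $v_Q=\Var_QA$ and $\lambda_Q=(E_QB^2)^{1/2}$. Then, in every cell,
\begin{equation}\label{norm}
|E_QA|\le C\eps,\qquad|\lambda_Q^2+v_Q-1|\le C\eps,\qquad|B-\lambda_Q|\le\eta\lambda_Q ,
\end{equation}
and $v_{Q_0}\le C\eps^{3/2}$. The values of $E_Q\sigma^2(X)$ in different cells differ by at most $C\eta$. So \eqref{tau} shows that $Q_0$ is a candidate if $C_1$ is large, and that every candidate has $v_Q\le C\eta$. Consequently $1-C\eta\le\lambda_Q\le1+C\eps$ for candidates, and $|\lambda_{Q_0}-1|\le C\eps$.

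\medskip
{\em Step 2: the third batch.}
Define $\nu_Q$ like $\hat\nu_Q$, with $\phi_Q$ in place of $\hat\phi_Q$. We claim that, with probability tending to one, all candidates satisfy $\|\hedf_Q-F_Q\|\le\eps$ and
\begin{equation}\label{noise}
|\hat\nu_Q(\gamma W)-\nu_Q(\gamma W)|\le Ct_\Omega\big(\nu_Q(\gamma W)\big)
\quad\text{for all }\Omega,\ W\in\WW_\Omega,\ \gamma\in[3/4,4/3].
\end{equation}
The first claim follows from the Dvoretzky--Kiefer--Wolfowitz inequality. For the second, let $W'=\gamma W\subset[\Omega/4,4\Omega]$ and write
\begin{equation*}
\hat\nu_Q(W')-\nu_Q(W')=2\operatorname{Re}\int_{W'}\overline{\phi_Q}\,(\hat\phi_Q-\phi_Q)\dw
+\int_{W'}|\hat\phi_Q-\phi_Q|^2\dw .
\end{equation*}
The last integral, extended to $[\Omega/4,4\Omega]$, has second moment at most $C/n^2$. So it exceeds $\eps^2$ for some $\Omega$ with probability at most $C/\log n$.

The first term is a centered average of the function
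\begin{equation*}
g(z)=2\operatorname{Re}\int_{W'}\overline{\phi_Q(\omega)}\exp(i\omega z)\dw
\end{equation*}
over the third batch. We have $|g|\le C$. Since $A+Be$ has a bounded density, Plancherel's identity gives $E_Qg^2(A+Be)\le C\nu_Q(W')/\Omega$. By Bernstein's inequality, the first term is at most $Ct_\Omega(\nu_Q(W'))$ in absolute value, except with probability $n^{-100}$.

Each $W'$ is described by five parameters $x,y,\ell,\alpha,\beta$, which can be taken in $[0,n]$, and it involves only indices $|k|\le n^3$. Rounding the parameters to multiples of $n^{-10}$ changes $W'$ by a set of length at most $Cn^{-4}$. This changes $\hat\nu_Q(W')$ and $\nu_Q(W')$ by at most $Cn^{-4}$. A union bound over the at most $Cn^{55}$ rounded sets, and over $\Omega$, proves \eqref{noise}. The rest of the proof is deterministic.

\medskip
{\em Step 3: the effect of $A$ and $B$.}
For a candidate $Q$, let $A'$ be an independent copy of $A$ and define
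\begin{gather*}
M(\omega)=E_Q\exp\{i\omega(A-E_QA)\},\qquad
D(\omega)=1-|M(\omega)|^2=E_Q[1-\cos\{\omega(A-A')\}],\\
a(\omega)=|\phi(\lambda_Q\omega)|,\qquad\mu_Q(W)=\int_Wa^2(\omega)\dw .
\end{gather*}
By \eqref{fbounds} and Jensen's inequality, $\mu_Q$ and $\nu_Q$ give mass at most $C\Omega^{-3}$ to $[\Omega/4,4\Omega]$. We show that, for measurable $W\subset[\Omega/4,4\Omega]$,
\begin{equation}\label{mix}
\bigg|\nu_Q(W)-\int_W(1-D)\,d\mu_Q\bigg|\le\frac12\int_WD\,d\mu_Q+\frac{C\eta^2}\Omega .
\end{equation}
For $\Omega>1/\eta$ this follows from the bound on the masses.

For $\Omega\le1/\eta$, expand $\phi(B\omega)$ about $B=\lambda_Q$ in $\phi_Q(\omega)=E_Q[\exp(i\omega A)\phi(B\omega)]$. We have $|E_QB-\lambda_Q|=\Var_Q(B)/(E_QB+\lambda_Q)\le C\eta^2$. The covariance of $B$ and $\exp(i\omega A)$ has modulus at most $C\eta D^{1/2}$. Hence
\begin{equation*}
\big||\phi_Q|-|M|a\big|\le C\eta D^{1/2}b_1+b_2 ,
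\end{equation*}
where $b_1(\omega)=|\omega\phi'(\lambda_Q\omega)|$, and $b_2$ collects $C\eta^2b_1$ and the second order remainder. By \eqref{fbounds} and Minkowski's inequality, the norms of $a$, $b_1$ and $b_2$ in $L_2([\Omega/4,4\Omega],d\omega/\omega)$ are at most $C\Omega^{-3/2}$, $C\Omega^{-1/2}$ and $C\eta^2\Omega^{1/2}$, respectively. Now
\begin{equation*}
\big||\phi_Q|^2-(1-D)a^2\big|\le\tfrac12Da^2+C\eta^2b_1^2+2ab_2+2b_2^2 ,
\end{equation*}
and integration gives \eqref{mix}.

In particular, $\nu_Q(W)\preceq\mu_Q(W)$ for all candidates. In the good cell, $D(\omega)\le v_{Q_0}\omega^2$. Writing $u=\mu_{Q_0}(W)\le C\Omega^{-3}$, we find
\begin{equation*}
\int_WD\,d\mu_{Q_0}\le C\eps^{3/2}\Omega^2u\le C\eps^{3/2}(u/\Omega)^{1/4}\le Ct_\Omega(u).
\end{equation*}
The last step bounds the geometric mean of the first two terms of $t_\Omega(u)$ by their sum. So \eqref{mix} also gives $\mu_{Q_0}(W)\preceq\nu_{Q_0}(W)$.

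\medskip
{\em Step 4: the selected cell.}
For a candidate $Q'$, the number $\gamma=\lambda_{Q_0}/\lambda_{Q'}$ lies in $[1-C\eps,1+C\eta]$. For $W\in\WW_\Omega$, Steps 2 and 3 give
\begin{equation*}
\hat\nu_{Q'}(\gamma W)\preceq\nu_{Q'}(\gamma W)\preceq\mu_{Q'}(\gamma W)
=\mu_{Q_0}(W)\preceq\nu_{Q_0}(W)\preceq\hat\nu_{Q_0}(W).
\end{equation*}
So $Q_0$ is admissible if $C_2$ is large.

From now on $Q$ is the selected cell, and we write $v,\lambda,\mu$ for $v_Q,\lambda_Q,\mu_Q$. Take $\gamma$ from \eqref{adm} with $Q'=Q_0$, and define $\kappa$ by $1+\kappa=\gamma\lambda_{Q_0}/\lambda$. By Step 1,
\begin{equation}\label{kappa}
v/2-C\eps\le\kappa\le C\eta .
\end{equation}
For $W\in\WW_\Omega$ we have
\begin{equation*}
\mu\{(1+\kappa)W\}=\mu_{Q_0}(\gamma W)\preceq\nu_{Q_0}(\gamma W)
\preceq\hat\nu_{Q_0}(\gamma W)\preceq\hat\nu_Q(W)\preceq\nu_Q(W).
\end{equation*}
Combining this with \eqref{mix} gives the key inequality
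\begin{equation}\label{key}
\mu\{(1+\kappa)W\}-\mu(W)+\frac12\int_WD\,d\mu\le Ct_\Omega\big(\mu(W)\big).
\end{equation}

Since $f(z)$ and $zf(z)$ are bounded, Step 1 shows that $F_Q$ is within $C\eta$ of the distribution function of $A-E_QA+\lambda e$. Likewise, $F$ is within $C\eta$ of that of $\lambda e$. By Fourier inversion,
\begin{equation*}
\|F_Q-F\|\le C\eta+\frac1\pi\int_0^\infty a|1-M|\dw .
\end{equation*}
The range $\omega\le1$ contributes at most $v\le C\eta$. By \eqref{fbounds}, the range $\omega\ge\eps^{-7/12}$ contributes at most $C\eps^{7/8}\le C\eps^{1/4}v_*^{5/8}$. So \eqref{goal} follows once we show
\begin{equation}\label{sum}
\sum_\Omega T_\Omega\le C(\eta+\eps^{1/4}v_*^{5/8}),\qquad
T_\Omega=\int_\Omega^{2\Omega}a|1-M|\dw .
\end{equation}

\medskip
{\em Step 5: a single frequency band.}
Fix $\Omega$ and put $J(\omega)=\int_1^{1+\kappa}a^2(u\omega)\,du/u$. For any interval,
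\begin{equation}\label{flux}
\mu\{(1+\kappa)[x,y]\}-\mu[x,y]=J(y)-J(x).
\end{equation}
By Fubini's theorem,
\begin{equation}\label{Jint}
\int_{\Omega/2}^{3\Omega}|J(\omega)|\dw\le C|\kappa|\Omega^{-3}.
\end{equation}
So we can choose $x\in[\Omega/2,\Omega]$ and $y\in[2\Omega,3\Omega]$ with $|J(x)|+|J(y)|\le C|\kappa|\Omega^{-3}$. Put
\begin{equation*}
I=[x,y],\qquad U=\mu(I)\le C\Omega^{-3},\qquad
H=\eps(U/\Omega)^{1/2}+\eps^2+\eta^2/\Omega+|\kappa|\Omega^{-3}.
\end{equation*}
Taking $W=I$ in \eqref{key} gives $\int_ID\,d\mu\le CH$.

Let $h(z)=\min\{z^2,|z|\}$, $q=E_Qh\{\Omega(A-A')\}$ and $w=v\Omega^2$, so that $q\le2w$. We have $|\exp(iz)-1-iz|\le2h(z)$, and $h$ is within a factor two of the convex function $z^2/(1+|z|)$. Jensen's inequality therefore gives
\begin{equation}\label{Mbound}
|1-M(\omega)|\le C\min\{1,q\},\qquad 0\le\omega\le2\Omega .
\end{equation}
Bands with $q\le1/n$ contribute at most $C/n$ in total to \eqref{sum}, so we assume $q>1/n$.

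We now single out one value of $A-A'$. For $d\ne0$, define
\begin{equation*}
K(d)=\max\{1,\Omega|d|\},\qquad
\Gamma(d)=\frac{\int_I\{1-\cos(\omega d)\}\,\mu(d\omega)}{\min\{1,\Omega^2d^2\}} .
\end{equation*}
Reweight the law of $d=A-A'$ by the density $h(\Omega d)/q$. Under the new law, $K$ has mean $2w/q$ and $\Gamma/K$ has mean $q^{-1}\int_ID\,d\mu$. By Markov's inequality there is a $d\ne0$ for which $K=K(d)$ and $\Gamma=\Gamma(d)$ satisfy
\begin{equation}\label{choice}
Kq\le6w,\qquad\Gamma\le CKH/q .
\end{equation}

If $\Omega|d|\le1$, then $1-\cos(\omega d)\ge c\Omega^2d^2$ on $I$, and so $U\le C\Gamma$. If $\Omega|d|>1$, put $\ell=2\pi/|d|=2\pi\Omega/K$. This lies in $[n^{-2},7\Omega]$ by \eqref{choice} and $q>1/n$. For $\theta>0$, let $R_\theta$ be the set of points of $I$ within distance $\theta\ell$ of $\ell\Z$. The interval $I$ meets at most $C\Omega/\ell$ periods, so
\begin{equation*}
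\int_{R_\theta}\frac{d\omega}\omega\le C\theta,\qquad
\int_{I\setminus R_\theta}\frac1{1-\cos(\omega d)}\dw\le\frac C\theta .
\end{equation*}
The Cauchy--Schwarz inequality gives $\int_Ia\,d\omega/\omega\le C(\theta U)^{1/2}+C(\Gamma/\theta)^{1/2}$, which we minimize over $\theta$. In both cases $\int_Ia\,d\omega/\omega\le C(U\Gamma)^{1/4}$, and \eqref{Mbound} yields
\begin{equation}\label{band}
T_\Omega\le C\min\{1,q\}(U\Gamma)^{1/4}.
\end{equation}

\medskip
{\em Step 6: the case $v\le\eps^{6/7}$.}
By \eqref{choice}, $\Gamma\le CwH/q^2$. Using $q\le2w$ and $U\le C\Omega^{-3}$ in \eqref{band}, we obtain
\begin{equation*}
T_\Omega\le C\min\{w^{3/4},w^{1/4}\}
\big(\eps^{1/4}\Omega^{-5/4}+\eps^{1/2}\Omega^{-3/4}+\eta^{1/2}\Omega^{-1}+\eta^{1/4}\Omega^{-3/2}\big).
\end{equation*}
The first three terms decrease geometrically on both sides of $\Omega=v^{-1/2}$, and there are at most $C\log n$ bands. Hence
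\begin{equation*}
\sum_\Omega T_\Omega\le C\big(n^{-1}+\eps^{1/4}v^{5/8}+\eps^{1/2}v^{3/8}+\eta^{1/2}v^{1/2}+\eta^{1/4}v^{3/4}\log n\big).
\end{equation*}
Here $v\le Cv_*$ and $\eps\le v_*\le\eta$, so all terms but the last satisfy the bound in \eqref{sum}. The last is at most $\eta+v(\log n)^{4/3}$ by Young's inequality. Since $v_*^{3/8}(\log n)^{4/3}\le\eps^{9/28}(\log n)^{4/3}\le C\eps^{1/4}$, it satisfies that bound too.

\medskip
{\em Step 7: the case $v>\eps^{6/7}$.}
Now $v\le C\eta$ implies $v_*\ge c\eps^{6/7}$, so we must show $\sum T_\Omega\le C(\eta+\eps^{11/14})$. By \eqref{kappa}, $\kappa\ge v/4$ and hence $J\ge0$. We use this to show that $\mu$ cannot concentrate near $\ell\Z$. Precisely, with $\Lambda=H/(\kappa K)+\Omega^{-3}$, we claim
\begin{equation}\label{transport}
U\le C\big(\Lambda^{2/3}\Gamma^{1/3}+\kappa^2/\Omega\big).
\end{equation}
If $\Omega|d|\le1$, this follows from $U\le C\Gamma$ and $U\le C\Lambda$.

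Otherwise, let $\Sigma(\beta)$ be the sum of $J$ over the points of $I\cap(\beta+\ell\Z)$. For $\beta-\ell<\alpha<\beta$, take $W=I\cap\bigcup_k[k\ell+\alpha,k\ell+\beta]$ in \eqref{key}, and apply \eqref{flux} to each component of $W$. The right endpoints include all of $I\cap(\beta+\ell\Z)$. Each left endpoint either equals $x$ or lies in $I\cap(\alpha+\ell\Z)$. Therefore
\begin{equation*}
\Sigma(\beta)\le\Sigma(\alpha)+J(x)+Ct_\Omega(U)\le\Sigma(\alpha)+CH .
\end{equation*}
Averaging over $\alpha$ and using \eqref{Jint} gives, for every $\beta$,
\begin{equation*}
\Sigma(\beta)\le\frac1\ell\int_IJ(\omega)\,d\omega+CH\le C\kappa K\Lambda .
\end{equation*}
Integrating over $|\beta|\le\theta\ell$ yields $\int_{R_\theta}J\,d\omega/\omega\le C\theta\kappa\Lambda$. Next,
\begin{equation*}
a^2(\omega)\le\frac{CJ(\omega)}\kappa+\frac2\kappa\int_1^{1+\kappa}\{a(u\omega)-a(\omega)\}^2\,du ,
\end{equation*}
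and $\int\{a(u\omega)-a(\omega)\}^2\,d\omega\le C\kappa^2$ for these $u$, by \eqref{fbounds} with $k=1$. So $\mu(R_\theta)\le C(\theta\Lambda+\kappa^2/\Omega)$. Also $\mu(I\setminus R_\theta)\le C\Gamma/\theta^2$. Adding these bounds and minimizing over $\theta$ proves \eqref{transport}.

If the second term in \eqref{transport} is the larger one, then $T_\Omega\le CU^{1/2}\le C\eta\Omega^{-1/2}$. Otherwise \eqref{band} gives
\begin{equation}\label{last}
U\le C\Lambda^{2/3}\Gamma^{1/3},\qquad T_\Omega\le C\min\{1,q\}\Lambda^{1/6}\Gamma^{1/3}.
\end{equation}
Suppose first that $H\le4\kappa K\Omega^{-3}$. Then $\Lambda\le5\Omega^{-3}$, and \eqref{choice} and \eqref{last} give
\begin{equation*}
T_\Omega\le C(Kq)^{2/3}\kappa^{1/3}\Omega^{-3/2}\le Cv^{2/3}\kappa^{1/3}\Omega^{-1/6}\le C\eta\Omega^{-1/6}.
\end{equation*}
Suppose next that $H>4\kappa K\Omega^{-3}$. Then $\Lambda\le2H/(\kappa K)$, and the same two displays give
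\begin{equation*}
U\le CH\kappa^{-2/3}(Kq)^{-1/3},\qquad
T_\Omega\le C\min\{1,w^{1/2}\}H^{1/2}(Kq/\kappa)^{1/6}.
\end{equation*}
Since $\kappa\Omega^{-3}<H/4$, the definition of $H$ leaves two possibilities. One is $H\le3(\eps^2+\eta^2/\Omega)$. As $Kq/\kappa\le C\Omega^2$, this gives
\begin{equation*}
T_\Omega\le C(\eps\Omega^{1/3}+\eta\Omega^{-1/6}).
\end{equation*}
The other is $H^2\le9\eps^2U/\Omega$. Inserting the bound on $U$ gives $H\le C\eps^2\Omega^{-1}\kappa^{-2/3}(Kq)^{-1/3}$, and so
\begin{equation*}
T_\Omega\le C\min\{1,w^{1/2}\}\,\eps(\kappa\Omega)^{-1/2}
\le C\eps\min\{\Omega^{1/2},(v\Omega)^{-1/2}\}.
\end{equation*}
Summing all these bounds over the dyadic values $\Omega\le\eps^{-7/12}$, we arrive at
\begin{equation*}
\sum_\Omega T_\Omega\le C\big(\eta+\eps^{29/36}+\eps v^{-1/4}\big)\le C(\eta+\eps^{11/14}).
\end{equation*}
This proves \eqref{sum} in the remaining case, and with it the theorem.
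\end{proof}

\begin{thebibliography}{99}

\bibitem{AVK} Akritas, M.G. and Van Keilegom, I. (2001). Non-parametric estimation of the residual distribution. {\em Scand. J. Statist.} 28, 549--567.

\bibitem{AL} Aronow, P.M. and Lopatto, P. (2026). Nearly-minimax variance estimation under rough random design. arXiv:2607.13170.

\bibitem{C} Chown, J. (2016). Efficient estimation of the error distribution function in heteroskedastic nonparametric regression with missing data. {\em Statist. Probab. Lett.} 117, 31--39. arXiv:1610.08768.

\bibitem{CM} Chown, J. and M\"uller, U.U. (2013). Efficiently estimating the error distribution in nonparametric regression with responses missing at random. {\em J. Nonparametr. Stat.} 25, 665--677.

\bibitem{CB} Colom, M. and Buades, A. (2013). Analysis and extension of the percentile method, estimating a noise curve from a single image. {\em Image Processing On Line}, doi:10.5201/ipol.2013.90.

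\bibitem{GKKW} Gy\"orfi, L., Kohler, M., Krzy\.zak, A. and Walk, H. (2002). {\em A Distribution-Free Theory of Nonparametric Regression}. Springer, New York.

\bibitem{H} Hal\'asz, G. (1977). Estimates for the concentration function of combinatorial number theory and probability. {\em Period. Math. Hungar.} 8, 197--211.

\bibitem{JC} Jin, J. and Cai, T.T. (2007). Estimating the null and the proportion of nonnull effects in large-scale multiple comparisons. {\em J. Amer. Statist. Assoc.} 102, 495--506.

\bibitem{KG} Kotekal, S. and Gao, C. (2024). Optimal estimation of the null distribution in large-scale inference. arXiv:2401.06350.

\bibitem{KMS} Koul, H.L., M\"uller, U.U. and Schick, A. (2012). The transfer principle: a tool for complete case analysis. {\em Ann. Statist.} 40, 3031--3049.

\bibitem{MSW} M\"uller, U.U., Schick, A. and Wefelmeyer, W. (2009). Estimating the error distribution function in nonparametric regression with multivariate covariates. {\em Statist. Probab. Lett.} 79, 957--964.

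\bibitem{NVK} Neumeyer, N. and Van Keilegom, I. (2010). Estimating the error distribution in nonparametric multiple regression with applications to model testing. {\em J. Multivariate Anal.} 101, 1067--1078.

\bibitem{SGWH} Shen, Y., Gao, C., Witten, D. and Han, F. (2020). Optimal estimation of variance in nonparametric regression with random design. {\em Ann. Statist.} 48, 3589--3618.

\bibitem{V} Vervaat, W. (1979). On a stochastic difference equation and a representation of non-negative infinitely divisible random variables. {\em Adv. Appl. Probab.} 11, 750--783.

\bibitem{WBCL} Wang, L., Brown, L.D., Cai, T.T. and Levine, M. (2008). Effect of mean on variance function estimation in nonparametric regression. {\em Ann. Statist.} 36, 646--664.

\bibitem{W} Wei, D. (2021). Diffusion and mixing in fluid flow via the resolvent estimate. {\em Sci. China Math.} 64, 507--518.

\end{thebibliography}

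\end{document}
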